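# A Sharp Power Law for Ultimate Boundedness of Uniform Lossless Feeders with Droop Control, Secondary Loops and Varying Voltages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-local stability certificates for droop controlled microgrids usually hold the voltage magnitudes constant. We determine what is lost when they vary, for a lossless feeder of $n$ buses with identical lines and identical droop and leaky integral controllers, with gains $d,k,\epsilon$. The voltages are worst-case signals with values in $[1-\nu,1+\nu]$ and rate at most $\sigma$. The largest line loading for which trajectories from the nominal state stay bounded is governed by the single number $N=n\min\{1,(d\sigma+\sigma/(k\sigma+\epsilon))^{1/2}\}$. We show that, uniformly in the size, gains and rate, this loading (i) tends to the static limit $(1-\nu)^2$ as $N\to0$ and (ii) equals $N^{-\beta+o(1)}$ as $N\to\infty$. The exponent $\beta$ is explicit, positive for every $\nu>0$, and about $1.94\nu$ for small $\nu$. Thus arbitrarily small and slow voltage variations can cause endless pole slipping at arbitrarily light loading, once the feeder is long enough.

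## I. Introduction

Inverter-based microgrids are controlled in layers. A primary droop loop shares the load among the inverters at the price of a frequency error, and a secondary loop reduces this error. If the secondary loop is a local leaky integrator [3], neither layer needs communication.

Heidari, Seron and Braslavsky [1], [2] proved that this scheme regulates the average frequency without time-scale separation between the loops. They also gave conditions on the power injections for ultimate boundedness of the angles. Weitenberg et al. [5] later proved local exponential and input-to-state stability. These works, like the regional certificates of [6] and the recent phase-locking conditions of [7], use the *decoupling approximation*: voltage magnitudes are constant. Relaxing the modelling assumptions is listed as future work in [1].

The natural defence of the approximation is that voltages stay in a narrow band $[1-\nu,1+\nu]$. For unknown *constant* voltages on a radial network this is sound. A stable synchronous state exists if each line carries less than $(1-\nu)^2$ of its nominal capacity, whatever the size of the network [4]. For moving voltages, there are local results for specific voltage controllers [8], [9] and sufficient conditions for oscillators with time-varying couplings [10]. To our knowledge, it has not been determined how much loading a voltage band actually certifies in a large network.

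We answer this question, at the level of the exponent, for the uniform lossless feeder with the controller of [1]. Our first contribution is an ultimate bound that holds for all gains and for arbitrarily fast variations of voltages and of sufficiently small loads (Theorem 3.2). Our main contribution is the two-sided law stated in the abstract (Theorem 3.8). It shows that the decoupling approximation is itself a time-scale separation, measured by $N$, and that a fast and accurate secondary loop can destroy it. The loss of angle cohesiveness also occurs for a broad class of linear controllers, and in any lossless network containing a long uniform loaded section (Corollary 3.9).

The mechanism is simple. Raising all voltages along a stretch of feeder raises its flows equally, so no interior controller reacts. Lowering them again on a shorter stretch forces the larger flow through weaker lines. Repeating this on nested stretches multiplies the line angle each time.

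The exponent itself is known in other fields. It is the anomalous exponent of Barenblatt's filtration equation [11], whose first-order expansion appears in [12], and it governs the concentration of controlled martingales [13]. Our barrier argument follows the idea of [13]. We also use random evolutions [14], and the nested construction is in the spirit of classical counterexamples for equations with measurable coefficients [15], [16].

*Notation and Definitions:* Buses are $i=1,\dots,n$, and line $e=1,\dots,n-1$ joins buses $e$ and $e+1$. A vector $g$ on lines is extended by $g_0=g_n=0$. For such $g$, and $v$ on buses, let $(\nabla g)_i=g_i-g_{i-1}$, $(\nabla v)_e=v_{e+1}-v_e$ and $\Delta g=\nabla\nabla g$. The indicator of line $e$ is $\mathbf 1_e$.

We place line $e$ at position $e$ and bus $i$ at $i-\frac12$. If $\omega$ is a weight whose logarithm is $1/\ell$-Lipschitz, with $\ell\ge1$, summation by parts in the weighted inner product gives
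$$|\langle\nabla g,v\rangle_\omega+\langle g,\nabla v\rangle_\omega|\le C\ell^{-1}\|g\|_\omega\|v\|_\omega. \tag{1}$$
The norm $\|g\|_{BV}=\|g\|_\infty+\sum_{e=1}^{n-2}|g_{e+1}-g_e|$ is submultiplicative. Products and functions of vectors are taken componentwise. Unless stated otherwise, the positive constants $c,C$ may depend on $\nu$ and on fixed auxiliary choices, but not on $n,d,k,\epsilon,\sigma$ or the load.

## II. Droop Control Model with Varying Voltages

We first describe the closed loop and then introduce the exponent that governs it.

**Assumption 2.1.** The network is a path of $n\ge2$ buses with lossless lines of unit admittance. All inverters have the same gains $d,k,\epsilon>0$. The voltage magnitudes satisfy $|E_i(t)-1|\le\nu$, where $0<\nu<1$.

Let $\delta_e=\theta_e-\theta_{e+1}$ be the line angles and $F_e=E_eE_{e+1}\sin\delta_e$ the flows. With $P_i^*$ the power injection errors, the model of [1] reads
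$$d\dot\theta_i=P_i^*-(\nabla F)_i-p_i,\qquad k\dot p_i=\dot\theta_i-\epsilon p_i .$$
As in [1], the bus averages of $\theta$ and $p$ obey a linear system driven by the average $\bar P$ of $P^*$, regardless of the voltages. For constant $\bar P$, the average frequency error tends to $\bar P/D$, where $D=d+1/\epsilon$.

From now on we subtract these averages from $\theta$ and $p$. Define the required flows $f_e=\sum_{i\le e}(P_i^*-\bar P)$ and the mismatch $G=F-f$. Then
$$d\dot\theta+p=-\nabla G,\qquad k\dot p=\dot\theta-\epsilon p. \tag{2}$$
In the variables $\delta$ and $\eta=\delta+k\nabla p$, this becomes
$$d\dot\delta=\Delta G+(\eta-\delta)/k,\qquad \dot\eta=(\epsilon/k)(\delta-\eta). \tag{3}$$

For constant $f$ with $\|f\|_\infty<1$, the *nominal state* is $\delta=\arcsin f$, $p=0$. Given $\sigma>0$, a voltage signal is *admissible* if it starts at $E=1$, satisfies Assumption 2.1, and each $E_i$ is $\sigma$-Lipschitz.

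The *transfer limit* $\Gamma$ is the supremum of the $\gamma\in[0,1)$ with the following property: for every constant $f$ with $\|f\|_\infty\le\gamma$ and every admissible signal, the solution from the nominal state has bounded line angles. Angles are real numbers here, so unboundedness means endless pole slipping. We also put
$$Z=d\sigma+\frac{\sigma}{k\sigma+\epsilon},\qquad N=n\min\{1,\sqrt Z\}. \tag{4}$$

To define the exponent, let $0<b<1$ and
$$O_b(z)=\int_0^\infty s^{b-1}\exp\!\big(-(s+z)^2/2\big)\,ds,\qquad I_b(z)=O_b(z)+O_b(-z).$$
Given $a_1,a_2>0$, let $\mathcal M(r)=a_2r$ for $r\ge0$ and $\mathcal M(r)=a_1r$ for $r<0$. Define
$$\mathcal L_bu=\mathcal M(u'')+\tfrac12yu'+\tfrac{1-b}2u .$$
For $B(x,t)=t^{(b-1)/2}u(x/\sqrt t)$ we have
$$\mathcal M(B_{xx})-B_t=t^{(b-3)/2}(\mathcal L_bu)(x/\sqrt t). \tag{5}$$

**Lemma 2.2** (The exponent). The functions $I_b$ and $O_b$ have unique positive inflection points $z_I$ and $z_O$. The map $\varrho(b)=(z_I/z_O)^2$ is an increasing homeomorphism from $(0,1)$ to $(1,\infty)$, and $\ln\varrho(b)=b\sqrt{\pi\mathrm e/2}+O(b^2)$.

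*Proof.* Integration by parts shows that both functions solve $u''+zu'+(1-b)u=0$. They are positive, $u''(0)<0$, and $(\mathrm e^{z^2/2}u')'<0$ gives $u'<0$ for $z>0$. Hence
$$(\mathrm e^{z^2/2}u'')'=-(2-b)\mathrm e^{z^2/2}u'>0\qquad(z>0).$$
A positive decreasing function cannot stay concave. So $u''$ has exactly one positive zero, which is simple and depends continuously on $b$.

Suppose $a_2/a_1=\varrho(b)$, and put $y_0=\sqrt{2a_1}z_I=\sqrt{2a_2}z_O$. Let $H_b(y)=I_b(y/\sqrt{2a_1})$ for $|y|\le y_0$, and continue it continuously by a multiple of $O_b(|y|/\sqrt{2a_2})$. At $y_0$ both pieces satisfy $H''=0$ and $yH'=-(1-b)H$. Thus $H_b\in C^2$ and $\mathcal L_bH_b=0$.

Assume $b<b'$ and $\varrho(b')\le\varrho(b)$, and take $a_2=1$ in both constructions. Since $O_b(z)$ is asymptotic to a multiple of $z^{-b}\mathrm e^{-z^2/2}$, a positive multiple of $H_{b'}$ touches $H_b$ from below. At the contact point, the first term of its equation is no larger than that for $H_b$, the second is equal, and the third is smaller. This is impossible, so $\varrho$ is strictly increasing.

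As $b\to1$ we have $z_O\to0$, since $O_1''=z\mathrm e^{-z^2/2}$. On the other hand, $-I_b'\le(1-b)zI_b(0)$ gives $\mathrm e^{z^2/2}I_b''\le(1-b)I_b(0)(2\mathrm e^{z^2/2}-3)$, so $z_I\ge\frac12$. Hence $\varrho\to\infty$.

Finally, $bO_b(z)=\int_0^\infty s^b(s+z)\mathrm e^{-(s+z)^2/2}ds$ is smooth near $b=0$, where it equals $\mathrm e^{-z^2/2}$. So $z_I,z_O=1+O(b)$. The odd part of $bO_b$ is
$$-b\sqrt{\pi/2}\,\mathrm e^{-z^2/2}\int_0^z\mathrm e^{r^2/2}dr+O(b^2),$$
whose second derivative at $1$ is $b\sqrt{\pi/2}+O(b^2)$. The third derivative of the Gaussian at $1$ is $2\mathrm e^{-1/2}$. Therefore $z_I-z_O=\frac b2\sqrt{\pi\mathrm e/2}+O(b^2)$. ∎

We call $\varrho^{-1}(a_2/a_1)$ the *exponent* of the interval $[a_1,a_2]$. Let $\beta$ be the exponent of $[(1-\nu)^2,(1+\nu)^2]$. Thus
$$\frac{z_I(\beta)}{z_O(\beta)}=\frac{1+\nu}{1-\nu},\qquad \beta=\sqrt{\frac{32}{\pi\mathrm e}}\;\nu+O(\nu^2). \tag{6}$$

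**Lemma 2.3** (Strict profiles). Let $[a_1,a_2]$ have exponent $\beta_0$, and let $g(y)=(1+y^2)^{-1}$.

(a) If $\beta_0<b<1$, there is $u\in C^2$ with $u''$ Lipschitz, $cg\le u\le Cg$, $|u'''|\le Cg$ and $\mathcal L_bu\le-cg$.

(b) If $0<b<\beta_0$, there is $u\in C^2$ with $u(0)>0$, $u<0$ outside a bounded interval, and $\mathcal L_bu>0$.

*Proof.* The function $H=H_{\beta_0}$ and its first three derivatives have Gaussian decay, and $\mathcal L_bH=\frac12(\beta_0-b)H$. Also $\mathcal L_bg/g\to-(1+b)/2$ at infinity. Since $\mathcal L_b$ is sublinear, $u=H+\zeta g$ proves (a) and $u=H-\zeta g$ proves (b), for small $\zeta>0$. ∎

## III. Stability Analysis

We begin with the linear part of (3) and derive the ultimate bounds from it. We then construct voltage signals which show that their exponent cannot be improved.

### A. Bounds for the Linear Part

For integers $1\le\ell\le o\le n-\ell$, let $h^0_e=\ell^{-2}(\ell-|e-o|)_+$. Then $\langle h^0,\delta\rangle$ is an average of the angles around line $o$, and it equals $\delta_o$ if $\ell=1$.

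**Lemma 3.1.** Let $[a_1,a_2]$ have exponent less than $b<1$. Consider (3) with $G=a(t)\delta-f(t)$, where $a_e(t)\in[a_1,a_2]$ and $|f_e(t)|\le\gamma$ are measurable. If $\|\delta(0)\|_\infty,\|\eta(0)\|_\infty\le r_0$, then
$$|\langle h^0,\delta(t)\rangle|\le C(n/\ell)^b\big(\gamma+\kappa(t)r_0\big),$$
where $\kappa(t)\le1$ and $\kappa(t)\to0$ as $t\to\infty$.

*Proof.* *The adjoint equation.* Let $\dot h=a\Delta h$ with $h(0)=h^0$, and write $x=e-o$, $\tau=\ell^2+t$. Form $B$ in (5) from Lemma 2.3(a). Since $|\Delta B-B_{xx}|\le Ct^{(b-4)/2}g(x/\sqrt t)$, there is a constant $t_0\ge1$ such that $B_t\ge\mathcal M(\Delta B)$ for $t\ge t_0$. Comparison with $C\ell^{-b}B(x,t_0\ell^2+t)$ gives
$$0\le h_e(t)\le C\ell^{-b}\tau^{(b-1)/2}(1+x^2/\tau)^{-1}. \tag{7}$$

Use the weight $\omega=1+x^2/\tau$, which decreases in time, and let $v=\nabla h$. By (1),
$$\tfrac{d}{dt}\|v\|_\omega^2\le-a_1\|\Delta h\|_\omega^2+C\tau^{-1}\|v\|_\omega^2,\qquad \|v\|_\omega^2\le2\|h\|_\omega\|\Delta h\|_\omega+C\tau^{-1}\|h\|_\omega^2 .$$
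Combining these inequalities with (7),
$$\tfrac d{dt}(\tau^2\|v\|_\omega^2)+c\tau^2\|\Delta h\|_\omega^2\le C\|h\|_\omega^2\le C\ell^{-2b}\tau^{b-1/2}.$$
Initially $\tau^2\|v\|_\omega^2\le C\ell$, so
$$\tau^2\|v\|_\omega^2+c\int_0^t\tau^2\|\Delta h\|_\omega^2\le C\ell^{-2b}\tau^{b+1/2}. \tag{8}$$
As $\sum_e\omega^{-1}\le C\sqrt\tau$, the Cauchy–Schwarz inequality bounds the integral of $\|\Delta h\|_1$ over $T\le\tau\le2T$ by $C\ell^{-b}T^{b/2}$.

At $t=n^2$, (8) gives $\|v\|_2\le C(n/\ell)^bn^{-3/2}$. Afterwards we use $\frac d{dt}\|v\|_2^2\le-2a_1\|\Delta h\|_2^2$ and the Poincaré inequalities $\|h\|_2\le Cn\|v\|_2\le Cn^2\|\Delta h\|_2$. Summing over dyadic intervals before $n^2$, and over intervals of length $n^2$ after it, we obtain
$$\|h(t)\|_1\le C(n/\ell)^b\mathrm e^{-ct/n^2},\qquad\int_0^\infty\|\Delta h\|_1\,dt\le C(n/\ell)^b. \tag{9}$$

*Droop alone.* Let $\dot X=\Delta(aX-f)$, and let $h(s)$ be as above with coefficient $a(t-s)$. Then
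$$\langle h^0,X(t)\rangle=\langle h(t),X(0)\rangle-\int_0^t\langle\Delta h(s),f(t-s)\rangle\,ds .$$
So (9) gives the required bound for $X$, with $\kappa=\mathrm e^{-ct/n^2}$.

*The secondary loop.* Let $\xi(t)\in\{0,1\}$ be a stationary Markov chain which jumps from $1$ to $0$ at rate $1/(dk)$ and back at rate $\epsilon/k$. Solve $d\dot X=\xi\Delta(aX-f)$, starting from $\delta(0)$ if $\xi(0)=1$ and from $\eta(0)$ otherwise. By detailed balance, $\mathbb E[X(t)\mid\xi(t)=1]$ and $\mathbb E[X(t)\mid\xi(t)=0]$ solve (3). They therefore equal $\delta(t)$ and $\eta(t)$.

Each path of $X$ is a droop-only solution in the clock $d^{-1}\int_0^t\xi$, which tends to infinity almost surely. Averaging the droop-only bound finishes the proof. ∎

### B. Ultimate Boundedness

The first consequence requires no bound on the rate of the voltages or of the loads.

**Theorem 3.2.** Let $\beta<b<1$. There is $C=C(\nu,b)$ such that the following holds under Assumption 2.1, for all measurable voltages and loads. If $|f_e(t)|\le\gamma$ and
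$$\gamma+\|\delta(0)\|_\infty+\|\eta(0)\|_\infty\le n^{-b}/C,$$
then $\|\delta(t)\|_\infty<\pi/2$ for all $t\ge0$, and $\limsup_{t\to\infty}\|\delta(t)\|_\infty\le Cn^b\gamma$.

*Proof.* Choose $\delta_0\in(0,\pi/2)$ so small that $[(1-\nu)^2\sin\delta_0/\delta_0,(1+\nu)^2]$ has exponent less than $b$. While $\|\delta\|_\infty\le\delta_0$, Lemma 3.1 applies with $\ell=1$ and $a_e=E_eE_{e+1}\sin\delta_e/\delta_e$. For large $C$ it gives $\|\delta\|_\infty\le\delta_0/2$, so it applies for all time. ∎

If the voltages are slow, the mismatch cannot vary much over distances shorter than $Z^{-1/2}$.

**Lemma 3.3.** Let $f$ be constant and the voltages admissible. Suppose that the solution from the nominal state has $U=\max_{[0,t_1]}\|\delta\|_\infty\le\delta_0<\pi/2$. Then, with $C=C(\nu,\delta_0)$,
$$|G_e(t)-G_o(t)|\le CU\big(|e-o|\sqrt Z\big)^{1/2}\qquad(0\le e,o\le n,\ t\le t_1).$$

*Proof.* We have $|f|\le U$, $|G|\le CU$ and $|\eta|\le U$. So we may assume $1\le|e-o|<Z^{-1/2}$.

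By (2), $dk\dot p+(1+\epsilon d)p=-\nabla G$. Hence $p=\nabla\tilde G$ with $|\tilde G|\le CU$ and $|\Delta\tilde G|=|\eta-\delta|/k\le2U/k$. Extend $\tilde G$ to $\mathbb Z$ by odd reflections. For every positive integer $j$,
$$\|\nabla\tilde G\|_\infty\le\tfrac2j\|\tilde G\|_\infty+\tfrac{j-1}2\|\Delta\tilde G\|_\infty .$$
Taking $j=\lceil\sqrt k\rceil$ gives $\sqrt k\,|p|\le CU$.

Let $\ell=\Lambda Z^{-1/2}$, with $\Lambda$ a large constant. All norms below carry the weight $\exp(-|x-o|/\ell)$. Put $v=\dot\theta$, $V=U\sqrt\ell$ and
$$\mathcal D=d\|v\|^2+(\epsilon+k\sigma)\|p\|^2,\qquad Q^2=\|\nabla v\|^2+k\|\dot p\|^2 .$$
Then $\|G\|+\sqrt k\|p\|\le CV$. Since $v=k\dot p+\epsilon p$,
$$Z\|v\|^2\le2\sigma\mathcal D+2k\|\dot p\|^2. \tag{10}$$
Equations (2) give the identities
$$\mathcal D=-\langle v,\nabla G\rangle-k\langle p,\dot p\rangle+k\sigma\|p\|^2,\qquad \tfrac12\dot{\mathcal D}=-\langle v,\nabla\dot G\rangle-k\|\dot p\|^2+k\sigma\langle p,\dot p\rangle .$$
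Here $\dot G_e=-E_eE_{e+1}\cos\delta_e\,(\nabla v)_e+O(\sigma U)$, so (1) yields
$$-\langle v,\nabla\dot G\rangle\le-c\|\nabla v\|^2+C\ell^{-2}\|v\|^2+C\sigma^2V^2 .$$
Using (1) and (10) in the two identities, and fixing $\Lambda$ large, we get
$$\mathcal D\le CVQ+C\sigma V^2,\qquad \dot{\mathcal D}\le-cQ^2+C\sigma\mathcal D+C\sigma^2V^2 .$$
Thus $\dot{\mathcal D}<0$ whenever $\mathcal D$ exceeds a large constant times $\sigma V^2$. Since $\mathcal D(0)=0$, it follows that $\mathcal D\le C\sigma V^2$. Consequently
$$\|\nabla G\|^2=\|dv+p\|^2\le Z\mathcal D/\sigma\le CU^2\sqrt Z .$$
The Cauchy–Schwarz inequality between $o$ and $e$ gives the claim. ∎

**Corollary 3.4.** Let $f$ be constant with $\|f\|_\infty\le\gamma$, and consider solutions from the nominal state with admissible voltages.

(a) For $\beta<b<1$ there is $C$ such that $\gamma\le(1+N)^{-b}/C$ implies $\|\delta(t)\|_\infty\le C(1+N)^b\gamma$ for all $t$.

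(b) If $\gamma<(1-\nu)^2$ and $N$ is small enough in terms of $\gamma$ and $\nu$, then $\|\delta(t)\|_\infty<\pi/2$ for all $t$.

*Proof.* (a) Take $\delta_0$ from the proof of Theorem 3.2. It suffices to show $U\le C(1+N)^b\gamma$ on any interval $[0,t_1]$ where $U\le\delta_0$. We may assume that $U$ exceeds a large multiple of $\gamma$ and, by symmetry, that $\delta_o(t)=U$. Then $G_o(t)\ge cU$.

Let $\ell=\lceil\zeta Z^{-1/2}\rceil$, with $\zeta$ a small constant. By Lemma 3.3, $G_e(t)\ge cU/2$ for $|e-o|<\ell$. Since $G_0=G_n=0$, this forces $\ell\le o\le n-\ell$, and $\delta_e(t)\ge c'U$ on these lines. Lemma 3.1 now gives $U\le C(n/\ell)^b\gamma\le CN^b\gamma$.

(b) Choose $\delta_0<\pi/2$ with $(1-\nu)^2\sin\delta_0>\gamma$. For $N<1$, Lemma 3.3 with $o=0$ gives $|F_e|\le\gamma+C\sqrt N$ while $\|\delta\|_\infty\le\delta_0$. For small $N$, no angle can reach $\pm\delta_0$. ∎

### C. An Amplifying Cell

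We turn to the converse. In the continuum limit, $1+\varphi_{xx}$ and $1+\varphi_t$ below are the normalised angle and flow, and their ratio is the line strength.

**Lemma 3.5.** Let $a_1<1<a_2$, and let $[a_1,a_2]$ have exponent greater than $b>0$. There are $R\ge4$ and $\varphi\in C_c^\infty((-\frac12,\frac12)^2)$ such that
$$1+\varphi_{xx}>0,\qquad a_1\le\frac{1+\varphi_t}{1+\varphi_{xx}}\le a_2,$$
and $1+\varphi_t=1+\varphi_{xx}=R^b$ on the *core* $\{|x|\le R^{-1},\ |t|\le R^{-2}\}$.

*Proof.* Choose $b_1$ strictly between $b$ and the exponent, and take $u$ from Lemma 2.3(b) for $b_1$. By strictness, there is a smooth $\hat a:\mathbb R\to[a_1,a_2]$, equal to $1$ outside a bounded interval, such that $\hat au''+\frac12yu'+\frac{1-b_1}2u\ge0$ wherever $u\ge0$. Hence $h(x,\tau)=\tau^{(b_1-1)/2}u_+(x/\sqrt\tau)$ satisfies $h_\tau\le\hat a(x/\sqrt\tau)h_{xx}$ in the sense of distributions.

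Let $r>0$ be small. Constants in this proof do not depend on $r$. Put $a(x,t)=1+\chi(t)(\hat a(x/\sqrt{-t})-1)$. Here the smooth cutoff $\chi$ equals $1$ on $[-1,-r^2]$, vanishes outside $(-2,-r^2/2)$, and does not depend on $r$ for $t\le-1$. Let $\phi$ be the smooth bounded solution of
$$\phi_t=a(1+\phi_{xx})-1,\qquad \phi=0\ \text{ for }t\le-2 .$$
The function $V=1+\phi_{xx}$ solves $V_t=(aV)_{xx}$. The maximum principle gives $|\phi|\le C$ and $V>0$.

The integral $\int V(x,t)h(x,-t)\,dx$ is nondecreasing on $[-1,-r^2]$, and its initial value is a positive constant. Let $w=\exp(-\sqrt{1+x^2/r^2})$. Since $h(\cdot,r^2)\le Cr^{b_1-1}w$, we have $\int Vw\,dx\ge cr^{1-b_1}$ at $t=-r^2$. As $|w''|\le Cr^{-2}w$, the same bound holds at $t=0$ with a smaller $c$. Therefore
$$A=\sup_xV(x,0)\ge cr^{-b_1}.$$

Outside a fixed compact set, $\phi$ is a bounded solution of the heat equation. At parabolic distance $\Lambda$ from that set, $\phi_x=O(\Lambda^{-1})$ and $\phi_t,\phi_{xx}=O(\Lambda^{-2})$. In particular, the supremum $A$ is attained at some $x_0$ with $|x_0|\le C$.

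The function $V(\cdot,0)$ is the convolution of a positive function with a Gaussian of variance $r^2$, so $(\ln V)_{xx}\ge-r^{-2}$ at $t=0$. Comparison for the heat equation then gives
$$A\Big(1-\frac{(x-x_0)^2+2t}{2r^2}\Big)\le V(x,t)\le A\qquad(t\ge0).$$
Let $s=\zeta r$, with $\zeta$ a small constant. On the box $|x-x_0|\le2s$, $0\le t\le2s^2$, both $\phi_t$ and $\phi_{xx}$ equal $A-1+O(\zeta^2A)$.

Subtract from $\phi$ the polynomial $(A-1)(t+x^2/2)$ and an affine function of $x$, so that the remainder $\varpi$ and $\varpi_x$ vanish at the centre of the box. By integration and interpolation, $\varpi=O(\zeta^2As^2)$ and $\varpi_x=O(\zeta^2As)$ on the box.

We now modify $\phi$ twice. First, subtract $\varpi$ times a cutoff which is supported in the box and equals $1$ on the concentric box of half the size. This changes $\phi_t$ and $\phi_{xx}$ by $O(\zeta^2A)$, and makes both equal to $A-1$ on the smaller box. Second, cut $\phi$ off at a large constant parabolic distance $\Lambda$, where $\phi_t$ and $\phi_{xx}$ remain $O(\Lambda^{-2})$.

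The ratio $(1+\phi_t)/(1+\phi_{xx})$ is close to $1$ in the modified regions and equals $a$ elsewhere. Translation and parabolic rescaling give $\varphi$ with core value $A$ and $R\le C/r$. For small $r$ we have $A\ge R^b$, and we enlarge $R$ until equality holds. ∎

### D. Loss of Boundedness

In this subsection $f_e=\gamma\in(0,1)$ for all $e$, so power is sent from one end of the feeder to the other. Write $\delta^*=\arcsin\gamma$.

We shall prescribe the trajectory first and then find the voltages. For a smooth line vector $\phi(t)$ which vanishes in the distant past, define
$$\mathcal Z\phi=d\dot\phi+\frac1k\int_{-\infty}^t\mathrm e^{-\epsilon(t-s)/k}\dot\phi(s)\,ds .$$
Displace the bus angles from an equilibrium $\delta^{\rm eq}$ by $-\nabla\phi$. The result solves (2) provided that
$$\delta=\delta^{\rm eq}+\Delta\phi,\qquad F=f+\mathcal Z\phi,\qquad E_eE_{e+1}=F_e/\sin\delta_e. \tag{11}$$

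**Lemma 3.6.** Let $0<b<\beta$. There is $C$ such that, if $CN^{-b}\le\gamma<1$, some admissible signal with $E(t)\to1$ drives the nominal state asymptotically to the following saddle: $p=0$, one line angle equals $\pi-\delta^*$, and all others equal $\delta^*$.

*Proof.* Fix $a_1<1<a_2$ such that $[a_1,a_2]$ has exponent greater than $b$ and lies in the interior of a compact interval $\mathcal J\subset((1-\nu)^2,(1+\nu)^2)$. Take $\varphi$ and $R$ from Lemma 3.5. A large constant $M$ is chosen last, and $c,C$ do not depend on it.

*Step 1: a chain of cells.* A *cell* from an angle–flow pair $(u,w)$ to $(u',w')$ is a function $\tilde\varphi\in C_c^\infty((-\frac12,\frac12)^2)$ such that
$$u+\tilde\varphi_{xx}\in(0,\pi),\qquad\frac{w+\tilde\varphi_t}{\sin(u+\tilde\varphi_{xx})}\in\mathcal J,$$
and $(u+\tilde\varphi_{xx},w+\tilde\varphi_t)=(u',w')$ on the core.

Start from $(\delta^*,\gamma)$. While $w$ is below a small constant $w_*$, use $\tilde\varphi=w\varphi$. This multiplies $w$ by $R^b$ and preserves $u-w=O(\gamma^3)$. It is a cell because $\sin z=z(1+O(z^2))$. The number $J$ of these steps satisfies $R^J\le C\gamma^{-1/b}$.

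Then raise $u$ to $\pi/2$ in a large fixed number of equal steps, keeping $w/\sin u$ constant. For these steps, take $(w'-w)t+(u'-u)x^2/2$ times a fixed cutoff equal to $1$ on $[-\frac14,\frac14]^2$.

In every cell, $w\le w'\le R^bw$. The flow and the sine of the angle are comparable to $w$, and derivatives of $\tilde\varphi$ of any fixed order are $O(w)$.

*Step 2: nesting.* Let $o=\lfloor n/2\rfloor$, $x=e-o$ and $\lambda_j=R^{-j}n/2$. Let $c_j=D$ if $\lambda_j^2\ge k$ and $c_j=d$ otherwise, and put $\tau_j=c_j\lambda_j^2$. Call the index $j$ *idle* if
$$\mu_j=\min\{\lambda_j/\sqrt k,\ \sqrt k/\lambda_j\}\ge1/M .$$
Assign $\varphi_j=0$ to idle indices, and assign the cells of Step 1, in order, to the others. Let $S$ be the first index after the chain is exhausted, and $w_j$ the flow value at the start of stage $j$.

At most $1+2\log_RM$ indices are idle, so $\lambda_S\ge cn\gamma^{1/b}M^{-2}$. If the constant in the statement is large in terms of $M$, then $\lambda_S\ge M\max\{1,Z^{-1/2}\}$. Since $Z\le D\sigma$ and $Z\le d\sigma+1/k$, this implies
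$$\sigma\tau_S\ge M^2-1,\qquad w_j\lambda_j\ge w_S\lambda_S\ge cM\quad(j\le S). \tag{12}$$

Time now runs from $-\tau_0$. Set
$$\phi_j=\lambda_j^2\varphi_j(x/\lambda_j,t/\tau_j),\qquad \delta^0=\delta^*+\sum_{j<S}\partial_x^2\phi_j,\qquad F^0=\gamma+\sum_{j<S}c_j\partial_t\phi_j .$$
The box $|x|\le\lambda_{j+1}$, $|t|\le\tau_{j+1}$ lies in the core of $\phi_j$. So at every point $(\delta^0,F^0)$ is the profile of a single cell, and $F^0/\sin\delta^0\in\mathcal J$. On the box with index $S$ we have $\delta^0=\pi/2$.

*Step 3: reflecting one angle.* Let $m(t)=0$ for $t\le0$ and $m(t)=\pi-2\delta^0(0,t)$ for $t\ge0$. This function is smooth and vanishes up to time $\tau_S$.

Put $K_0=\Delta^{-1}\mathbf 1_o$. For $j\ge1$ put $K_j=\frac12|x|\chi(x/\lambda_j)$, where $\chi\in C_c^\infty(-\frac12,\frac12)$ equals $1$ near $0$. During $[\tau_{j+1},\tau_j]$, let $K(t)$ pass from $K_{j+1}$ to $K_j$ by a fixed smooth interpolation, and let $K=K_0$ after $\tau_0$. On that interval, $\psi=mK$ satisfies
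$$\|\Delta\psi-m\mathbf 1_o\|_{BV}\le C/\lambda_j,\qquad\|\partial_t^r\psi\|_{BV}\le C_r\lambda_j\tau_j^{-r}. \tag{13}$$

We use $\phi=\sum_j\phi_j+\psi$ in (11). For $t\ge\tau_0$, the angles are exactly those of the saddle, and $p$ and $\mathcal Z\phi$ decay to zero. It remains to find admissible voltages.

*Step 4: errors.* Write $F=F^0+r_F$ and $\sin\delta=\sin(\delta^0+r_\delta)$. Here $r_\delta=\delta-\delta^0-m\mathbf 1_o$, with its entry at $o$ reversed in sign for $t>0$. That entry vanishes near $t=0$, and the reversal changes $BV$ norms by at most a constant factor.

Let $q$ be the largest index $j\le S$ with $|t|\le\tau_j$, or $q=0$ if there is none. If a vector $r$ is supported in $|x|\le\lambda_j$, then
$$\|r/F^0\|_{BV}+\|r/\sin\delta^0\|_{BV}\le C\|r\|_{BV}/w_{\min(j,q)}. \tag{14}$$
Indeed, this interval is shared among cells with indices $j'\ge\min(j,q)$. On each cell the two reciprocals have size and variation $O(1/w_{j'})$. Idle cells have no variation, and $w_{j'}$ grows geometrically along all but boundedly many of the others.

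The discretisation error $(\Delta-\partial_x^2)\phi_j$ vanishes unless $j\le q$, and has norm at most $Cw_j\lambda_j^{-2}$. Together with (12)–(14), this gives $\|r_\delta/\sin\delta^0\|_{BV}\le C/M$.

Next, integration by parts shows that $\mathcal Z\phi_j-c_j\dot\phi_j$ equals
$$\frac1k\Big(\phi_j-\frac\epsilon k\int_{-\infty}^t\mathrm e^{-\epsilon(t-s)/k}\phi_j\,ds\Big)\quad\text{or}\quad-\frac1\epsilon\int_{-\infty}^t\mathrm e^{-\epsilon(t-s)/k}\ddot\phi_j\,ds,$$
according as $c_j=d$ or $c_j=D$. Since $\epsilon D\ge1$, in both cases
$$\|\mathcal Z\phi_j-c_j\dot\phi_j\|_{BV}\le Cw_j\mu_j^2\,\mathrm e^{-\epsilon(t-\tau_j)_+/k}. \tag{15}$$
Considering the two possible values of $c_{q+1}$, we also have
$$\lambda_q^s\,\mathrm e^{-\epsilon\tau_{q+1}/(2k)}\le Ck^{s/2}\qquad(0\le s\le2). \tag{16}$$

For $j\le q+1$, the error (15) contributes at most $C\mu_j^2$ in (14). For $j\ge q+2$, it vanishes unless $t>\tau_{q+1}\ge2\tau_j$. In that case $w_j/w_q\le(\lambda_q/\lambda_j)^b$, and (16) bounds the contribution by $C\mu_j^{2-b}$. The sum over non-idle $j$ is at most $C/M$.

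Finally consider $\mathcal Z\psi$. Its first term has norm at most $C/\lambda_q$. In its integral, the interval $[\tau_{j+1},\tau_j]$ contributes at most $C\min\{\lambda_j/k,\lambda_j/(\epsilon\tau_j)\}\le C/\lambda_j$. We use this for $j=q,q+1$. All earlier intervals together contribute at most $C(\lambda_q/k)\mathrm e^{-\epsilon\tau_{q+1}/(2k)}$, which is $O(1/\lambda_q)$ by (16). By (12) and (14), we conclude that $\|r_F/F^0\|_{BV}\le C/M$.

*Step 5: voltages.* Write $\alpha=\ln(F/\sin\delta)=\alpha^0+\alpha^1$, where $\alpha^0=\ln(F^0/\sin\delta^0)$. We have $\|\cos\delta^0\|_{BV}+\|\sin\delta^0\|_{BV}\le C$. Step 4, the addition formula for the sine and submultiplicativity therefore give $\|\alpha^1\|_{BV}\le C/M$. The function $\alpha^0$ is smooth and compactly supported, and
$$\int|\partial_x^2\alpha^0|\,dx\le C\sum_{j<S}\lambda_j^{-1}\le C/M .$$

Define $\ln E_1=\alpha_1/2$ and $\ln E_{e+1}=\alpha_e-\ln E_e$, so that (11) holds. At either end of line $e$, the log-voltage differs from $\alpha_e/2$ by half an alternating sum of first differences of $\alpha$. For $\alpha^1$, this sum is bounded by the variation. For $\alpha^0$, pairing consecutive terms bounds it by $C/M$. So $E_e^2$ and $E_{e+1}^2$ are within $C/M$ of $\mathcal J$, and the voltages lie in the band for large $M$.

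Time differentiation commutes with $\mathcal Z$, and multiplies the bounds for each cell and those in (13) by at most $C/\tau_S$. The same estimates thus give $|\dot E_i|\le C/\tau_S$. By (12), this is at most $\sigma$ for large $M$. ∎

The next lemma carries the feeder over the saddle and repeats the process.

**Lemma 3.7.** Under the hypotheses of Lemma 3.6, some admissible signal makes the line angles of the solution from the nominal state unbounded.

*Proof.* Constants here may depend on all parameters. When $E=1$, the energy
$$W=\sum_e(-\cos\delta_e-\gamma\delta_e)+\tfrac k2\|p\|_2^2$$
satisfies $\dot W=-d\|\dot\theta\|_2^2-\epsilon\|p\|_2^2$. The vector $p$ is always bounded, and equilibria are isolated. So solutions with $E=1$ and bounded angles converge. The equilibria with all $\cos\delta_e>0$ are asymptotically stable, and are the translates of the nominal state by vectors $2\pi z$, $z\in\mathbb Z^{n-1}$.

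Let $W_s$ be the energy of the saddle. On the boundary of the box $-\pi-\delta^*<\delta_e<\pi-\delta^*$ we have $W\ge W_s$. Hence the set $\Omega$ of states outside this box with $W<W_s$ is open, and is forward invariant when $E=1$.

Call an admissible signal of finite duration which ends at $E=1$ a *manoeuvre*. At an equilibrium with some $\cos\delta_e<0$, apply (11) with $\phi$ moving smoothly from $0$ to $\mu\Delta^{-1}\mathbf 1_e$, for a small $\mu>0$. The voltage deviations and rates are $O(\mu)$. Wait until $p=O(\mu^2)$, and then return the voltages to $1$ in time $O(\mu)$. The state has moved by $\mu\mathbf 1_e+O(\mu^2)$, and $W$ has fallen by at least $c\mu^2$. Call this manoeuvre a *kick*.

Suppose that all admissible signals give bounded angles. By Lemma 3.6, manoeuvres can end arbitrarily near the saddle. By continuous dependence, a further kick ends in $\Omega$. With $E=1$, the solution then converges to an equilibrium in $\Omega$. If that equilibrium has a negative cosine, wait until the state is close to it and kick again. The state lands in $\Omega$, with energy below that of the equilibrium.

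A bounded set contains finitely many equilibria, so this process stops at a stable equilibrium in $\Omega$. It is the translate of the nominal state by some $2\pi z\ne0$. By continuity and uniform attraction, a single manoeuvre then maps a compact neighbourhood $\mathcal N$ of the nominal state into $\mathcal N+2\pi z$. Its periodic repetition gives unbounded angles, a contradiction. ∎

### E. The Transfer Limit

The two halves of the analysis combine into the main result.

**Theorem 3.8.** Let Assumption 2.1 hold, and let $N$ and $\beta$ be given by (4) and (6). For any $0<b_-<\beta<b_+<1$ there is $C=C(\nu,b_-,b_+)$ such that, for all $n\ge2$ and all $d,k,\epsilon,\sigma>0$,
$$C^{-1}(1+N)^{-b_+}\le\Gamma\le C(1+N)^{-b_-}.$$
Moreover $\Gamma\le(1-\nu)^2$, and $\Gamma\to(1-\nu)^2$ as $N\to0$, uniformly in the size, gains and rate.

*Proof.* The lower bound is Corollary 3.4(a). The upper bound follows from Lemma 3.7 and $\Gamma\le1$.

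If $f_e\equiv\gamma>(1-\nu)^2$, lower all voltages to $1-\nu$ and hold them there. The corresponding energy function shows that a bounded solution would approach an equilibrium, and there is none. Hence $\Gamma\le(1-\nu)^2$. The limit follows from Corollary 3.4(b). ∎

The construction uses little about the controller or the surrounding network.

**Corollary 3.9.** Let $0<b<\beta$.

(a) Replace every controller by $Y(s)\dot\theta_i=P_i^*-(\nabla F)_i$. Assume that $Y$ is real rational with its finite poles in the open left half-plane, that $1/Y$ is proper, and that $Y(0)>0$. There is $C=C(\nu,b,Y,\sigma)$ such that, for $f_e\equiv\gamma\in[Cn^{-b},1)$, an admissible signal takes a line angle from $\delta^*$ to $\pi-\delta^*$.

(b) Let the feeder of Assumption 2.1 be joined, through its end buses only, to an arbitrary lossless network. Start in a synchronous state where all feeder angles equal $\arcsin\gamma$, with $C(\nu,b)N^{-b}\le\gamma<1$. Then an admissible variation of the interior feeder voltages takes a line angle to $\pi/2$, without disturbing the rest of the network.

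*Proof.* (a) In the proof of Lemma 3.6, use $\mathcal Z=\partial_tY(\partial_t)$, $c_j=Y(0)$, no idle indices, and $\lambda_S\ge M$. Write $Y(s)=Y(0)+sY_1(s)$. The operator $Y_1$ is a differential operator plus convolution with an exponentially decaying kernel. So (15) holds with right-hand side $Cw_j\lambda_j^{-2}\mathrm e^{-c(t-\tau_j)_+}$, and (13) gives $\|\mathcal Z\psi\|_{BV}\le C/\lambda_q$. Steps 4 and 5 then apply.

(b) Omit $\psi$ and take $\lambda_0=n/4$. Use two disjointly supported copies of $\sum_j\phi_j$ that are mirror images about a central bus. The reflection reverses the parity of lines, so $\sum_e(-1)^e\alpha_e=0$ and Step 5 gives $E_1=E_n=1$. The angles and flows at the ends are also unchanged. At $t=0$, the central angle of each copy is $\pi/2$. ∎

Part (a) covers virtual inertia, power measurement filters and any fixed number of leaky loops.

## IV. Example

Take a band of $\pm5\%$. The static limit is $0.9025$, and the first-order term of (6) gives $\beta\approx0.097$. For fixed gains and any fixed $\sigma>0$, however small, $N$ is proportional to $n$. Hence $\Gamma=n^{-\beta+o(1)}\to0$.

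To isolate the role of the secondary loop, let $d=1$ and $\epsilon=\sigma=n^{-3}$. The frequency is then regulated very accurately and the voltages drift very slowly. Compare two choices of $k$.

- If $k=n^3$, then $Z\le2n^{-3}$ and $N\le\sqrt{2/n}$. Hence $\Gamma\to0.9025$.
- If $k=1$, then $Z\ge1/2$ and $N\ge n/\sqrt2$. Hence $\Gamma=n^{-\beta+o(1)}\to0$.

The two designs have the same steady states and the same frequency error. Both are locally stable under the decoupling approximation, yet only the first retains its transfer capacity.

In general, $dk\ge1/\sigma$ gives $Z\le2d\sigma$ for every leak $\epsilon$. A secondary loop whose time constant $dk$ exceeds that of the voltage variations therefore changes $N$ by at most a factor $\sqrt2$ relative to droop alone.

## V. Conclusions

We have found the exact exponent of the worst-case transfer limit of a uniform lossless feeder with droop and leaky secondary control, for voltages constrained only in amplitude and rate. The limit is comparable to the static one exactly when $N$ is bounded. Time-scale separation is unnecessary for regulating the average frequency [1], but it can decide angle boundedness once the voltages move.

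The constants are not explicit, and the destabilising signals are coordinated in space and time, so we make no claim about typical fluctuations. Matching bounds for heterogeneous, branched and meshed networks remain open.
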